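\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.}\quad}{\hfill$\Box$\medskip}
\newcommand{\naturals}{\mathbb{N}}

\begin{document}

\title{Nonuniform Bribery Without Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In a $(k,b)$-election each voter divides $k$ points among the
  candidates, giving at most $b$ to any one of them. Faliszewski used
  minimum-cost flows to show that, for unweighted voters, bribery with
  a separate price for each move of a point is solvable in time
  polynomial in $k$ and the input size. We give a short, elementary
  proof of this theorem. It includes the free-form variant, in which
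  points may stay unassigned, and its only outside ingredient is the
  Bellman--Ford shortest-path algorithm. With linear programming and
  Birkhoff's theorem added, the same construction shows that both
  unweighted decision problems are in P even when $k$ is written in
  binary.
\end{abstract}

\section{Introduction}

A group of agents that settles its decisions by voting must reckon with
attempts to influence the vote. Since the work of Bartholdi, Tovey, and
Trick~\cite{BTT89}, it has been customary to ask how hard such attempts
are to plan. For bribery this question was raised by Faliszewski,
Hemaspaandra, and Hemaspaandra~\cite{FHH09}, in whose basic priced model
one payment buys a voter's entire ballot.

A voter may, however, part with some preferences more readily than with
others. Faliszewski~\cite{Fal07} captured this in \emph{nonuniform
bribery}: ballots are distributions of $k$ points, and each voter names
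a price for moving a point between each ordered pair of candidates. His
main theorem says that, for unweighted voters, the problem is solvable
in time polynomial in $k$ and the input size. Elkind, Faliszewski, and
Slinko~\cite{EFS09} later used it to solve swap bribery for plurality
and veto.

The proof in~\cite{Fal07} guesses the final score of the briber's
candidate $p$ and computes a minimum-cost flow in a network with three
inner layers. A large penalty on the rivals' arcs drives the flow toward
$p$, and a further argument separates this penalty from the cost of the
bribery. The free-form case is stated there without proof. Dorn and
Schlotter~\cite{DS12}, studying unit-cost swap bribery, use a similar
network with a bottleneck arc in place of the penalty. Their network
adapts readily to nonuniform bribery, and this is the simplest earlier
argument that we know of. It still rests on a polynomial-time algorithm
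for integral minimum-cost flows.

In this paper we count the points that candidates \emph{fail} to get.
Give each candidate one seat for every point that he or she could
receive. Then $p$ wins exactly when no rival has fewer vacant seats than
$p$. After guessing the number of vacancies of $p$, we need only put $N$
tokens on $N$ seats as cheaply as possible, which a one-paragraph
induction accomplishes. There is no network, penalty, or integrality
theorem, and the free-form case is just one more column of seats. The
complete proof, optimization subroutine included, takes about a page.

Several of the devices are borrowed. Guessing the score of $p$ is as
in~\cite{Fal07}. Our ``blockers'' are the padding vertices of Tutte's
reduction from factors to matchings~\cite{Tut54}. Our ``fillers'' do the
job of the bottleneck arc of~\cite{DS12}, and of the slack vertex of
Fitzsimmons and Hemaspaandra~\cite{FH23}, who combine it with Tutte's
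reduction and nonbipartite matching to solve other election problems.
The induction is due to Hoffman and Markowitz~\cite{HM63}. Our
contribution is the direct seating formulation, which lets these devices
replace the flow argument altogether. It also leads quickly to a
strengthening that we have not seen in the literature: for unweighted
voters, the decision problem is in P even with $k$ in binary.

\section{Preliminaries}

We first recall the elections of~\cite{Fal07} and then present our one
algorithmic tool. Throughout, $C$ is a set of $m$ candidates and there
are $n\geq 1$ voters, unweighted and listed individually.

\begin{definition}
  For positive integers $k$ and $b$, a \emph{$(k,b)$-election} gives
  each voter $k$ indivisible points, all of which the voter hands out to
  candidates, at most $b$ to each. In a \emph{free-form} $(k,b)$-election
  some points may be left unassigned. A candidate's \emph{score} is the
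  number of points received, and every candidate of maximum score is a
  \emph{winner}.
\end{definition}

We regard unassigned points as given to a symbol $\varepsilon\notin C$,
which cannot win and is exempt from the bound $b$. Let
$D=C\cup\{\varepsilon\}$ in the free-form case and $D=C$ otherwise.

The \emph{assignment problem} asks, for an $N\times N$ integer matrix
$w$, for a permutation $\sigma$ of least cost $\sum_i w(i,\sigma(i))$.
Its tractability is classical. We include the argument so that nothing
is assumed beyond the Bellman--Ford algorithm~\cite{Bel58}, which finds a
shortest simple path between two given vertices in polynomial time, in
any digraph with integer arc lengths and no negative cycle.

\begin{lemma}[Hoffman and Markowitz~\cite{HM63}]\label{lem:assignment}
  The assignment problem is solvable in polynomial time.
\end{lemma}

\begin{proof}
  The case $N=1$ is trivial. Otherwise, recursively solve the upper left
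  $(N-1)\times(N-1)$ block, and reorder its columns in $w$ so that the
  identity is optimal for the block. On the vertices $1,\ldots,N$, give
  each arc $(i,j)$, loops included, the length $w(i,j)-w(i,i)$. The cost
  of a permutation is the cost of the identity plus the total length of
  the permutation's cycles. No cycle avoiding $N$ is negative, since it
  would improve the solution for the block. Hence a shortest simple
  cycle through $N$, with all other vertices fixed, is an optimal
  permutation. To find it, split $N$ into a start vertex with the
  outgoing arcs and an end vertex with the incoming arcs, and run
  Bellman--Ford on the resulting digraph, which has no negative cycle.
  In all we make $N-1$ such runs.
\end{proof}

\section{Nonuniform Bribery}

An instance of \emph{(free-form) $(k,b)$-bribery} consists of a
(free-form) $(k,b)$-election, a candidate $p$, a budget $B\in\naturals$,
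and, for each voter $v$, a price function
$\pi_v\colon D\times D\to\naturals$ with $\pi_v(d,d)=0$ for all $d\in D$.
Prices and the budget are in binary. A \emph{bribery} chooses a
destination in $D$ for each of the $nk$ points. It pays $\pi_v(c,d)$ for
each point of $v$ that starts at $c$ and has destination $d$. Thus a
point moves at most once, as the parallel unit briberies of~\cite{Fal07}
require, and staying put is free. A bribery is \emph{legal} if afterward
no voter gives more than $b$ points to a candidate. The question is
whether some legal bribery of cost at most $B$ makes $p$ a winner.

\begin{theorem}[Faliszewski~\cite{Fal07}]\label{thm:main}
  A single algorithm solves $(k,b)$-bribery and free-form
  $(k,b)$-bribery, with running time polynomial in $k$ and the length of
  the input.
\end{theorem}

\begin{proof}
  A voter has only $k$ points, so we may assume $b\leq k$. Draw a table
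  with a row for each voter and a column for each member of $D$. Put $b$
  \emph{seats} in each cell of a candidate's column, and $k$ seats in
  each cell of column $\varepsilon$, if there is one. Each candidate's
  column has $nb$ seats, and the table has $N\leq n(m+1)k$ seats in all.

  For each integer $e\geq 0$ with $nk+me\leq N$, let $A_e$ be the problem
  of assigning the following $N$ \emph{tokens} to the $N$ seats:
  \begin{itemize}
  \item the $nk$ \emph{points}, where a point of $v$ that starts at $c$
    may take any seat in row $v$, at cost $\pi_v(c,d)$ if the seat is in
    column $d$;
  \item $e$ \emph{blockers} for each candidate, which may take any seat
    in that candidate's column for free;
  \item $N-nk-me$ \emph{fillers}, which may take any seat outside column
    $p$ for free.
  \end{itemize}
  All other placements are forbidden and cost $B+1$. We solve these at
  most $N+1$ problems by Lemma~\ref{lem:assignment}, and accept if one of
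  them has an assignment of cost at most $B$. This takes time polynomial
  in $k$ and the length of the input.

  Suppose that $A_e$ has such an assignment. It uses no forbidden
  placement, so sending each point to the column of its seat is a
  bribery of the same cost. The bribery is legal because a candidate's
  cell has only $b$ seats. Each candidate's column holds $e$ blockers,
  and hence at most $nb-e$ points. Column $p$ holds no fillers, and hence
  exactly $nb-e$ points. So $p$ wins.

  Conversely, suppose that a legal bribery of cost at most $B$ makes $p$
  a winner. Seat each point in its voter's row and its destination's
  column; by legality there is room. Let $e$ be the number of vacant
  seats in column $p$. Since $p$ wins, every candidate's column has at
  least $e$ vacant seats, so we can seat $e$ blockers in each. Column $p$
  is now full, so the remaining $N-nk-me$ seats can take the fillers.
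  This is an assignment for $A_e$ of cost at most $B$.
\end{proof}

Plurality, veto, and $t$-approval are the $(1,1)$-, $(m-1,1)$-, and
$(t,1)$-elections, and approval voting is the free-form $(m,1)$-election.
We therefore recover the following consequence.

\begin{corollary}[\cite{Fal07}]
  With unweighted voters, nonuniform bribery is in $\mathrm{P}$ for
  plurality, veto, $t$-approval, approval, and utility-based voting with
  $k$ polynomially bounded in $m$.
\end{corollary}

As Faliszewski points out, the dependence on $k$ is a drawback when
voters have many points. We can remove it by noting that the numbers of
tokens are affine functions of $e$. For this additional result only, we
use two more classical facts. First, rational linear programs can be
solved exactly in polynomial time~\cite{Kha79}. Second, by Birkhoff's
theorem~\cite{Bir46}, a nonnegative square matrix whose rows and columns
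all sum to $1$ is a convex combination of permutation matrices.

\begin{theorem}\label{thm:binary}
  With unweighted voters, the decision problems $(k,b)$-bribery and
  free-form $(k,b)$-bribery are in $\mathrm{P}$ even if $k$, $b$, and the
  ballots are given in binary as part of the input.
\end{theorem}

\begin{proof}
  Group the tokens of $A_e$ into \emph{types}: the points with a given
  voter and starting place, the blockers of a given candidate, and the
  fillers. Let $r_\tau(e)$ be the number of tokens of type $\tau$, an
  affine function of $e$. Let $s_z$ be the number of seats in cell $z$,
  and $w_{\tau z}$ the cost of placing a token of type $\tau$ there.
  Consider the linear system in real variables $e\geq0$ and
  $x_{\tau z}\geq 0$ given by
  \begin{equation}\label{eq:lp}
    \sum_z x_{\tau z}=r_\tau(e)\ \text{ for all }\tau,\qquad
    \sum_\tau x_{\tau z}=s_z\ \text{ for all }z,\qquad
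    \sum_{\tau,z}w_{\tau z}x_{\tau z}\leq B,
  \end{equation}
  with $x_{\tau z}=0$ for forbidden placements. It has $O(nm)$ types and
  cells, and its coefficients have polynomial length. The equation for
  the fillers implies $nk+me\leq N$.

  We claim that an integer $e$ occurs in a solution of~\eqref{eq:lp} if
  and only if $A_e$ is defined and has an assignment of cost at most $B$.
  Given such an assignment, let $x_{\tau z}$ count the tokens of type
  $\tau$ in cell $z$. Given a solution, form the $N\times N$ matrix whose
  entry for a token of type $\tau$ and a seat in cell $z$ is
  $x_{\tau z}/(r_\tau(e)s_z)$. Types with $r_\tau(e)=0$ have no tokens and
  have $x_{\tau z}=0$, so by~\eqref{eq:lp} all rows and columns sum to
  $1$. By Birkhoff's theorem the matrix is a weighted average of
  assignments. Their average cost is $\sum w_{\tau z}x_{\tau z}\leq B$, so
  one of them costs at most $B$. This proves the claim. (The algorithm
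  never builds this matrix.)

  The solutions of~\eqref{eq:lp} form a polytope, so the values of $e$
  occurring in them form a closed interval, possibly empty. We compute it
  with two linear programs, minimizing and maximizing $e$. By the claim
  and the proof of Theorem~\ref{thm:main}, the answer is yes exactly when
  this interval contains an integer.
\end{proof}

The last test cannot be dropped. If a single plurality voter supports the
only rival of $p$ and charges $2$ to switch, and $B=1$, then the interval
is $\{1/2\}$ and no bribery succeeds. This separates our problem from
bribery of divisible voters, for which Kouteck\'y et al.~\cite{KMVS26}
give linear-programming algorithms.

\section{Discussion and Open Problems}

We have derived Faliszewski's theorem from one counting observation and a
short induction. We aimed at simplicity, and do not claim that the
algorithm of Theorem~\ref{thm:main} is faster than those based on flows.

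The one subroutine that remains is needed, in the sense that every
algorithm for nonuniform plurality bribery also decides the assignment
problem. Given a nonnegative $r\times r$ matrix $w$ and a bound $B$, take
candidates $p,d,c_1,\ldots,c_r$. Let $r$ voters support $d$, with the
$i$th charging $w(i,j)$ to switch to $c_j$. Add one voter for $p$ and one
for $d$, and price all other moves at $B+1$. Within the budget, $p$ has
exactly one point and $d$ has at least one, so $p$ wins precisely when
the $r$ voters move to distinct candidates $c_j$.

Our argument needs all points to count equally, and with weighted voters
even the $(1,1)$ case is NP-complete~\cite{Fal07}. We leave two questions
about the unweighted setting. Does Theorem~\ref{thm:binary} have a proof
as elementary as that of Theorem~\ref{thm:main}? And can a similar count
of vacancies shorten the flow-based algorithms for microbribery in
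Copeland elections~\cite{FHHR09}?

\end{document}
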